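\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Exact conditions for existence and robustness of the ranking in the generalized Bradley-Terry-$\eps$ models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When the win-loss graph is not strongly connected, objects can still be ranked by adding $\eps$ wins and $\eps$ losses to each compared pair. Yan (2016) gave conditions for the resulting estimate to exist uniquely in models with ties or home-field advantage. He asked whether his condition for the home-field models is necessary, and conjectured that the ranking does not depend on $\eps$. We give a necessary and sufficient condition for existence and uniqueness that allows any number of ordered outcomes, arbitrary covariates and arbitrary added counts, including none. It shows that Yan's condition is not necessary and identifies its replacement. We then determine, in each of his five models, all schedules whose replicates satisfy the conjecture. In four models they are the balanced round robins and the balanced stars; in the Rao-Kupper model there are none. Finally, in the Bradley-Terry model, prior counts that guarantee existence and never reverse the maximum likelihood ranking are available exactly for stars and for schedules of product form.
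\end{abstract}

\section{Introduction}

Objects compared in pairs under an unbalanced schedule are commonly ranked by the Bradley-Terry model (Zermelo, 1929; Bradley and Terry, 1952). Each of $t$ objects has a merit $u_i>0$, and $i$ beats $j$ with probability $u_i/(u_i+u_j)$. Write $n_{ij}$ for the number of games between $i$ and $j$, and $a_{ij}$ for the number won by $i$. By Ford (1957), the maximum likelihood estimate (MLE) exists and is unique up to scale exactly under the following condition.

\medskip\noindent
Condition A. The directed graph with an arc $i\to j$ whenever $a_{ij}>0$ is strongly connected.
\medskip

A single undefeated object violates Condition A. Conner and Grant (2000) therefore added $\eps>0$ to every $a_{ij}$ with $i\ne j$. Yan (2016) added it only for compared pairs, and called the resulting estimate the penalized MLE (PMLE). He also treated the tie models of Rao and Kupper (1967) and Davidson (1970), the home-field-advantage model (Agresti, 1990), and the model of David (1988), which has both features. In the last two, $\eps$ wins and $\eps$ losses are added at each venue where a pair has met. His results involve two further conditions.

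\medskip\noindent
Condition B. The undirected graph $G$ of compared pairs is connected.

\smallskip\noindent
Condition C. The directed graph with an arc from the host to the visitor of each game is strongly connected.
\medskip

Yan's main result, his Theorem 2, says that the PMLE in the two tie models exists uniquely if and only if Condition B holds and there is a tie. For the two home-field models it says that Condition C is sufficient, together with a tie in David's model. He asked whether Condition C is also necessary (his Remark 1). He further conjectured, on numerical evidence, that the ranking is the same for all $\eps>0$ and agrees with that of the MLE when the latter exists (his Section 6).

Several results on existence are available. Hunter (2004) gave sufficient conditions for ties and for home-field advantage, and Orb\'an-Mih\'alyk\'o, Mih\'alyk\'o and Koltay (2019) did so for several ordered outcomes. The closest exact results are those of Gyarmati et al.\ (2025), for three outcomes without covariates, and of Dong, Han, Jiang and Xu (2024), for the Plackett-Luce model with covariates and without ties. The latter includes the binary home-field model. On robustness, it has been known since Zermelo and Ford that a balanced round robin is ranked by scores, and Yan noted that this remains true for every $\eps$. Szczecinski (2026) extended the score property to adjacent-category models with log-concave priors and equal numbers of home and away games. These are sufficient conditions. In the other direction, the baseball fits of Glickman (2026, Table 1) include teams that change places under the perturbation of Conner and Grant.

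Yan's perturbation can change the ranking too. Suppose that objects 1 and 2 play only object 3, with results $4:1$ and $7:2$. Condition A holds, and
\[
\hat u_1/\hat u_3=\frac{4+\eps}{1+\eps},\qquad \hat u_2/\hat u_3=\frac{7+\eps}{2+\eps}.
\]
Thus $1\succ2$ for $\eps<1/2$ and $2\succ1$ for $\eps>1/2$. The value $\eps=(\log t/t)^{1/2}\approx0.605$ recommended by Yan reverses the MLE. The question is therefore which schedules exclude such reversals.

In Section 2 we give the exact condition for existence and uniqueness with ordered outcomes and covariates together. In Section 3 we classify the schedules on which the conjecture holds, in all five models. Section 4 contains examples. In Section 5 we show that other prior counts do not remove the reversals, except on two explicit families of schedules. Section 6 is a short discussion, and the proofs are in the appendices.

\section{Generalized Bradley-Terry-$\eps$ models}

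Put $\beta_i=\log u_i$, normalized so that $\beta\in V=\{\beta\in\R^t:\sum_i\beta_i=0\}$. A \emph{game} is a triple $(i,j,z)$ with $i\neq j$ and a covariate $z\in\R^p$, where $p=0$ is allowed. Its result $y\in\{0,\ldots,K\}$, $K\geq1$, is larger when $i$ does better. The law of $y$ depends on
\[
x=\beta_i-\beta_j+z^\top\eta,\qquad \eta\in\R^p,
\]
and on thresholds $\tau\in T=\{\tau\in\R^K:\tau_{K+1-k}=-\tau_k\text{ for all }k\}$. We consider the two usual families (Agresti, 1992). The \emph{cumulative} model is
\begin{equation}\label{cum}
P_y=F(x-\tau_y)-F(x-\tau_{y+1}),\qquad -\infty=\tau_0<\tau_1<\cdots<\tau_K<\tau_{K+1}=\infty.
\end{equation}
Here $F$ has a positive, even, continuously differentiable density $f$ with $f'/f$ strictly decreasing. The normal law and the logistic law $\sigma(x)=1/(1+e^{-x})$ both qualify. The \emph{adjacent-category} model is
\begin{equation}\label{adj}
P_y/P_{y-1}=\exp\{(x-\tau_y)/K\},\qquad y=1,\ldots,K,
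\end{equation}
with $\tau\in T$ unrestricted.

Yan's five models are special cases. Model \eqref{adj} with $K=1$ is the Bradley-Terry model if $p=0$. It is the home-field-advantage model if $z=1$, $i$ is the host and $\eta=\log\gamma$. David's model is
\[
P_2:P_1:P_0=\gamma u_i:\theta\sqrt{u_iu_j}:u_j ,
\]
which is \eqref{adj} with $K=2$, $z=1$, $\eta=\log\gamma$ and $\tau_2=2\log\theta-\log\gamma$. Fixing $\gamma=1$ gives Davidson's model. The Rao-Kupper model is \eqref{cum} with $K=2$, $p=0$, $F=\sigma$ and $\tau_2=\log\theta$.

The data are finitely many \emph{records} $r=(i,j,z,y)$ with weights $w_r>0$, and
\begin{equation}\label{lik}
\ell(\beta,\eta,\tau)=\sum_r w_r\log P_{y_r}(x_r,\tau).
\end{equation}
The weights may include any added counts, so \eqref{lik} covers both the MLE and the PMLE.

Define a directed multigraph $\Gamma$ on the objects, whose arcs are labelled by linear forms in $\zeta=(\eta,\tau)$. A record $(i,j,z,y)$ contributes
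\[
\begin{array}{ll}
\text{an arc } i\to j \text{ with label } z^\top\eta-\tau_y, & \text{if } y\ge1;\\[2pt]
\text{an arc } j\to i \text{ with label } \tau_{y+1}-z^\top\eta, & \text{if } y\le K-1.
\end{array}
\]

\begin{theorem}\label{thm-general}
In either model \eqref{cum} or model \eqref{adj}, the function \eqref{lik} has exactly one maximizer if and only if the following three conditions hold.\\
(i) For each $k=1,\ldots,K-1$, some record has result $k$ or $K-k$.\\
(ii) $\Gamma$ is strongly connected.\\
(iii) For each nonzero $\zeta\in\R^p\times T$, the labels of some directed cycle of $\Gamma$ have a negative sum at $\zeta$.
\end{theorem}

In the cases of most interest, (iii) reduces to counting. A \emph{cycle of games} is a closed sequence of distinct games, each of which may be traversed in either direction; length two is allowed. Its \emph{covariate sum} counts $z$ when $(i,j,z)$ is traversed from $i$ to $j$, and $-z$ otherwise. The replacement for Condition C is the following.

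\medskip\noindent
Condition D. Along some cycle of games, the number of steps from host to visitor differs from the number of steps from visitor to host.
\medskip

When $K\le2$, a decisive record gives an arc of $\Gamma$ from winner to loser, and a tie gives an arc in each direction. For a directed cycle $C$ of $\Gamma$, put
\begin{align*}
h(C)&=\#\{\text{arcs from host to visitor}\}-\#\{\text{arcs from visitor to host}\},\\
g(C)&=\#\{\text{decisive arcs}\}-\#\{\text{tie arcs}\}.
\end{align*}

\begin{theorem}\label{thm-eps}
(a) Suppose that both results $0$ and $K$ have positive weight in every game that occurs, as they do after perturbation. Then \eqref{lik} has exactly one maximizer if and only if (i) holds, Condition B holds, and the covariate sums of the cycles of games span $\R^p$.\\
(b) Let $\eps>0$. The PMLE in the home-field-advantage model exists and is unique if and only if Conditions B and D hold. In David's model it exists and is unique if and only if Conditions B and D hold and there is a tie.\\
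(c) Let $z=1$ and let the weights be arbitrary. For $K=1$, there is exactly one maximizer if and only if $\Gamma$ is strongly connected and has a directed cycle with $h>0$ and one with $h<0$. For $K=2$, there is exactly one maximizer if and only if, in addition, there is a tie and some finite family of directed cycles, with repetitions allowed, has $\sum h(C)=0<\sum g(C)$.
\end{theorem}

Theorem \ref{thm-general} is the combination of the next two lemmas. They and Theorem \ref{thm-eps} are proved in Appendix A. For an arc $a$ from $k$ to $l$ with label $c_a$, and for $\xi=(\beta,\zeta)$, write $\lambda_a(\xi)=\beta_k-\beta_l+c_a(\zeta)$. Let
\[
\mathcal C=\{\xi\in V\times\R^p\times T:\ \lambda_a(\xi)\ge0\text{ for all arcs }a\}.
\]

\begin{lemma}\label{lem-cone}
The function \eqref{lik} has exactly one maximizer if and only if (i) holds and $\mathcal C=\{0\}$. In that case its upper level sets are compact and its Hessian is negative definite everywhere.
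\end{lemma}

\begin{lemma}\label{lem-cycle}
$\mathcal C=\{0\}$ if and only if (ii) and (iii) hold.
\end{lemma}

Lemma \ref{lem-cone} adapts the separation argument of Silvapulle (1981) and Albert and Anderson (1984); concavity in model \eqref{cum} goes back to Pratt (1981). Lemma \ref{lem-cycle} eliminates the merits by the standard construction of potentials from shortest paths. For $K=1$ and the logistic law, Theorem \ref{thm-general} is a cycle form of the criterion of Dong et al.\ (2024). The case $K=2$, $p=0$ is the setting of Gyarmati et al.\ (2025).

\begin{remark}
Condition C implies Conditions B and D, but is much stronger. Condition D holds whenever $G$ has an odd cycle, whatever the venues, whereas Condition C fails as soon as one team never plays at home. The answer to Yan's question is therefore negative. The necessity of Condition C for existence, asserted in parts (b) and (c) of his Lemma 1, also fails; see Example 1.
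\end{remark}

\section{Robustness of the ranking}

From now on $t\ge3$, and we consider Yan's five models. The three without a home effect are called \emph{neutral}. A \emph{fixture} $e=(k,l)$ is a pair (host, visitor) in the home-field models, and an unordered pair with a fixed orientation in the neutral ones. A \emph{schedule} $\n=(n_e)$ gives the number of games in each fixture, and $E=\{e:n_e>0\}$. We assume Condition B, and also Condition D in the home-field models. In models with ties we consider only outcomes that contain a tie. The PMLE then exists uniquely.

Call $\n$ \emph{robust} if, for every integer $m\ge1$ and every outcome of the replicated schedule $m\n$, the ranking by the PMLE is the same for all $\eps>0$. Two estimates \emph{reverse} a pair $i,j$ if one has $\hat u_i>\hat u_j$ and the other has $\hat u_i<\hat u_j$. An outcome is \emph{full} if every possible result occurs in every fixture of $E$. For a full outcome, Condition A holds and the MLE exists uniquely, by Theorem \ref{thm-eps}(a).

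\begin{theorem}\label{thm-robust}
(a) In the Bradley-Terry and Davidson models, $\n$ is robust if and only if $n_e$ is constant on $E$ and $G$ is a complete graph or a star.\\
(b) In the home-field-advantage and David models, $\n$ is robust if and only if $n_e$ is constant on $E$, $G$ is a complete graph or a star, and every compared pair meets at both venues.\\
(c) In the Rao-Kupper model no schedule is robust.

On a robust schedule, the ranking is also that of the MLE whenever the MLE exists. On any other schedule, some full outcome of some replicate has a pair that is reversed between the MLE and a PMLE, and also between two PMLEs.
\end{theorem}

Outside these schedules, the order of a given set of objects can follow any prescribed course as $\eps$ grows. The value $\eps=0$ stands for the MLE.

\begin{theorem}\label{thm-any}
Let $0\le\eps_1<\cdots<\eps_q$, and let $\succ_1,\ldots,\succ_q$ be strict orderings of a finite set of objects. In each of the five models there is a data set, involving further objects, for which the MLE exists uniquely and the estimate at $\eps_r$ orders the given objects by $\succ_r$, for every $r$. The data satisfy Condition A, and Condition C in the home-field models.
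\end{theorem}

Both theorems are proved in Appendix B.

\begin{remark}
When the MLE exists uniquely, the PMLE converges to it as $\eps\to0$. Strict inequalities between the maximum likelihood merits therefore persist for sufficiently small $\eps$. Yan's Theorem 1(b) is valid in this limiting sense. By Theorem \ref{thm-any}, it is not valid for any fixed $\eps>0$.
\end{remark}

\section{Examples}

\textit{Example 1.} Let team 1 host teams 2 and 3, and let team 2 host team 3. Condition C fails, while Conditions B and D hold. Let $r_{ij}$ be the ratio of the perturbed numbers of home wins and home losses when $i$ hosts $j$. The home-field-advantage model is saturated, and for every outcome its unique PMLE is
\[
\hat\gamma=r_{12}r_{23}/r_{13},\qquad \hat u_1/\hat u_2=r_{13}/r_{23},\qquad \hat u_2/\hat u_3=r_{13}/r_{12}.
\]

\textit{Example 2.} Let each pair of teams record one home win and one tie at each of its two venues, and take $\eps=0$. Then $\Gamma$ is strongly connected and has cycles with $h=2$, with $h=-2$ and with $g=2$. In particular the Davidson MLE exists. However, every arc contributes at least as much to $h$ as to $g$. The last requirement of Theorem \ref{thm-eps}(c) fails for David's model. Thus the tie and home parameters cannot be checked separately.

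\medskip
\textit{Example 3.} Equal numbers of games do not ensure robustness. Let 1 beat 2 by $7:2$, let 2 beat 3 by $6:3$, and let 4 beat 3 by $8:1$. In the Bradley-Terry model,
\[
\frac{\hat u_1}{\hat u_4}-1=\frac{\eps^2+9\eps-6}{(2+\eps)(3+\eps)(8+\eps)},
\]
which changes sign at $\eps=(\sqrt{105}-9)/2\approx0.623$.

\medskip
\textit{Example 4.} Let objects 1 and 2 each play ten games against object 3. Object 1 has seven wins and three losses, and object 2 has five wins and five ties. By \eqref{rk} below, the Rao-Kupper model orders them as it orders $(7+\eps)/(3+\eps)$ and $(10+\eps)/(5+\eps)$. They change places at $\eps=5$. In Davidson's model, $2\succ1$ for every $\eps$.

\section{Bayesian ranking}

One may hope that another perturbation does better. The conjugate prior of Davidson and Solomon (1973) adds a matrix $A^0=(a^0_{ij})$, fixed before the results are known, to $A=(a_{ij})$. We take $A^0$ nonnegative with zero diagonal. If the estimate is to exist for every outcome, $A^0$ must itself satisfy Condition A. Otherwise some proper subset of objects has no prior losses to the rest, and it may win all its games against them. Another choice is the maximum a posteriori (MAP) estimate of Caron and Doucet (2012), with independent, identically distributed Gamma priors on the merits. Yan asked whether this estimate inherits the ranking of the MLE.

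Say that a neutral schedule has \emph{product form} if $n_{ij}=\omega_i\omega_j$ for all $i\ne j$, for some $\omega_1,\ldots,\omega_t>0$.

\begin{theorem}\label{thm-bayes}
Let $\n$ be a neutral schedule satisfying Condition B.\\
(a) Suppose that $G$ is a star or that $\n$ has product form, and put $a^0_{ij}=n_{ij}$. In the Bradley-Terry and Davidson models, for every outcome of every replicate, the ranking from $A+\eps A^0$ is the same for all $\eps>0$. It is that of the MLE whenever the MLE exists.\\
(b) Suppose that $G$ is not a star and that $\n$ does not have product form. Fix one of the three neutral models, any $A^0$ satisfying Condition A, and any $0\le\eps<\eps'$. For every sufficiently large $m$, some full outcome of $m\n$ has a pair that is reversed between the estimates from $A+\eps A^0$ and $A+\eps'A^0$.\\
(c) In the Bradley-Terry model, (b) also holds for the MAP estimates under Gamma priors with shapes $1+\eps$ and $1+\eps'$ and positive rates, where $\eps=0$ stands for the MLE.
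\end{theorem}

The proof is in Appendix C. In (b) and (c) the prior may be arbitrarily weak, and it stays fixed as the number of games grows.

\section{Discussion}

Existence and robustness require very different things of a schedule. After perturbation, existence and uniqueness need only connectivity, one tie if ties are modelled, and one unbalanced cycle if there is a home effect. Robustness needs a balanced round robin or a balanced star. On other schedules $\eps$ is a tuning parameter that can affect the ranking, and its value should be reported with it.

Theorems \ref{thm-robust} and \ref{thm-bayes} concern a schedule together with its replicates. A single schedule with few games may have too few outcomes to show a reversal. For instance, on a tree with one game per edge, all differences of Bradley-Terry log-merits are fixed integer multiples of $\log\{(1+\eps)/\eps\}$. We have not determined the smallest replicate in which a reversal appears.

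\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem-cone}]
The forms $\lambda_a$ belonging to a record are $\lambda=x-\tau_y$, if $y\ge1$, and $\lambda'=\tau_{y+1}-x$, if $y\le K-1$.

\emph{Necessity.} Suppose that neither $k$ nor $K-k$ occurs, where $1\le k\le K-k$. In model \eqref{cum}, raise $\tau_k$ slightly and lower $\tau_{K+1-k}$ by the same amount. Only $P_k$ and $P_{K-k}$ decrease. In model \eqref{adj}, $P_y\propto\exp\{(yx-S_y)/K\}$, where $S_y=\tau_1+\cdots+\tau_y$ ranges over all sequences with $S_0=0$ and $S_y=S_{K-y}$. Raising $S_k=S_{K-k}$ again decreases only $P_k$ and $P_{K-k}$. In both cases we can move away from any point without decreasing $\ell$, so there is no unique maximizer.

Now assume (i), and let $\xi^0=(\beta^0,\eta^0,\tau^0)\in\mathcal C$. For a record with $1\le y\le K-1$ we have $\lambda+\lambda'=\tau_{y+1}-\tau_y=\tau_{K-y+1}-\tau_{K-y}$. Hence
\begin{equation}\label{mono}
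\tau^0_1\le\cdots\le\tau^0_K .
\end{equation}
A ray in the direction $\xi^0$ therefore stays in the parameter space. In model \eqref{cum}, $P_y=F(\lambda)+F(\lambda')-1$, with a missing form read as $+\infty$, and this does not decrease along the ray. In model \eqref{adj}, \eqref{mono} shows that along the ray $x-\tau_k$ does not decrease for $k\le y$ and does not increase for $k>y$. So no ratio $P_k/P_y$ increases, and $P_y$ does not decrease. A unique maximizer thus forces $\xi^0=0$.

\emph{Sufficiency.} Assume (i) and $\mathcal C=\{0\}$. All terms of \eqref{lik} are negative, so on an upper level set the probability of each record is bounded away from zero. This probability is at most $F(\lambda_a)$ in model \eqref{cum}, and at most $e^{\lambda_a/K}$ in model \eqref{adj}, for each arc $a$ of the record. The level set therefore lies in a polyhedron $\{\lambda_a\ge-M\text{ for all }a\}$. The recession cone of this polyhedron is $\mathcal C$, so it is bounded. In model \eqref{cum}, the bound $P_y\le f(0)(\tau_{y+1}-\tau_y)$ and (i) also keep the thresholds apart. Hence the level sets are compact and a maximizer exists.

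In model \eqref{adj}, $\log P_y$ is a multinomial logit, so its Hessian in the $K$ variables $x-\tau_k$ is negative definite. In model \eqref{cum}, put $P=F(b)-F(a)$ with $a<b$, and $\rho=f'/f$. Since $f(b)-f(a)=\int_a^b\rho f$,
\[
\rho(b)P<f(b)-f(a)<\rho(a)P .
\]
The Hessian of $\log P$ in $(a,b)$ has off-diagonal entry $f(a)f(b)/P^2>0$ and row sums
\[
\frac{f(a)\{f(b)-f(a)-\rho(a)P\}}{P^2}<0,\qquad
\frac{f(b)\{\rho(b)P-f(b)+f(a)\}}{P^2}<0 .
\]
It is negative definite by diagonal dominance. The same calculation with $a=-\infty$ gives $(\log F)''<0$, which covers $y=0$ and $y=K$.

Thus the second derivative of $\ell$ in a direction $\xi^0$ is negative unless every $\lambda_a(\xi^0)$ vanishes. In that case $\xi^0\in\mathcal C$, so $\xi^0=0$. This proves the assertion about the Hessian, and uniqueness follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-cycle}]
Assume (ii) and (iii), and let $(\beta,\zeta)\in\mathcal C$. Summing $\lambda_a\ge0$ around directed cycles shows that no cycle has a negative label sum, so $\zeta=0$. Then $\beta$ does not increase along any arc, and (ii) gives $\beta=0$.

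If (ii) fails, some nonempty proper set of objects has no entering arc. Its centred indicator, with $\zeta=0$, is a nonzero element of $\mathcal C$. If (ii) holds and (iii) fails at $\zeta\ne0$, give each arc the length $c_a(\zeta)$. No cycle has negative length, so the minimum length $\beta_k$ of a walk from object 1 to $k$ is finite. It satisfies $\beta_l\le\beta_k+c_a(\zeta)$ for every arc $a$ from $k$ to $l$. After centring $\beta$, we have $0\ne(\beta,\zeta)\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eps}]
(a) By Lemma \ref{lem-cone} we may assume (i). An element of $\mathcal C$ satisfies $\tau_K\le x\le\tau_1$ in every game. With \eqref{mono} and $\tau_K=-\tau_1$, this gives
\[
\mathcal C=\{(\beta,\eta,0):\ \beta_i-\beta_j+z^\top\eta=0\text{ in every game}\}.
\]
For $\eta=0$ these equations force $\beta=0$ exactly when $G$ is connected. For a given $\eta$, solve them along a spanning forest. The remaining equations hold exactly when $\eta$ is orthogonal to all covariate sums. This proves (a), and (b) is the case $z=1$, $K\le2$.

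(c) For $K=1$ the label sum of $C$ is $h(C)\eta$, and the claim follows from Theorem \ref{thm-general}. For $K=2$ it is $h(C)\eta-g(C)\tau_2$, and (i) says that there is a tie. A tie gives a cycle with label sum $2\tau_2$, which verifies (iii) when $\tau_2<0$. When $\tau_2=0$, (iii) asks for cycles with both signs of $h$. When $\tau_2>0$ we may take $\tau_2=1$, and (iii) says that the finite system
\begin{equation}\label{system}
h(C)\eta\ge g(C)\qquad\text{for all directed cycles }C
\end{equation}
has no solution $\eta$.

A family with $\sum h=0<\sum g$ clearly excludes a solution. Conversely, if \eqref{system} has no solution, then either one cycle has $h=0<g$, or a lower bound for $\eta$ exceeds an upper bound. In the second case there are two cycles with $h_+>0>h_-$ and $g_+/h_+>g_-/h_-$. Take $|h_-|$ copies of the first and $h_+$ copies of the second.
\end{proof}

\section*{Appendix B}

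We write $\one_i$ for the $i$th unit vector of $\R^t$. Two preliminary facts are needed.

The first concerns \emph{doubling}. Given Bradley-Terry or Davidson data with a unique estimate, play each game at both venues with the same winner, or with a tie at both. Since $P_{K-y}(-x,\tau)=P_y(x,\tau)$, the resulting home-field or David log-likelihood, with or without perturbation, is even in $\eta$. At $\eta=0$ it is twice the original one. Whenever its maximizer is unique, we therefore have $\hat\eta=0$ and the merits are unchanged. Uniqueness holds in all our uses of doubling, by Theorem \ref{thm-eps}(a).

The second is combinatorial.

\begin{lemma}\label{lem-path}
Let $\n$ be a connected neutral schedule with $t\ge3$. Suppose that
\begin{equation}\label{four}
n_{ik}n_{jl}=n_{il}n_{jk}
\end{equation}
for every path $i,k,l,j$ of $G$ on four distinct vertices. Then $G$ is a star or $\n$ has product form.
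\end{lemma}

\begin{proof}
If there is no such path, $G$ is a star or a triangle. Given such a path, \eqref{four} shows that $il$ and $jk$ are edges. Applied to the path $k,i,l,j$, it shows that $ij$ is an edge too. So every path on four vertices spans a clique. Take a maximal clique with at least four vertices. An outside vertex adjacent to one member lies on a four-vertex path with any other member, and hence is adjacent to all members. This contradicts maximality, so by connectivity $G$ is complete.

If $G$ is complete, choose $\omega_1,\omega_2,\omega_3>0$ to fit $n_{12},n_{13},n_{23}$, and put $\omega_k=n_{1k}/\omega_1$ for $k\ge4$. Then $n_{2k}n_{13}=n_{23}n_{1k}$ gives $n_{2k}=\omega_2\omega_k$. For distinct $k,l\ge3$, $n_{kl}n_{12}=n_{1k}n_{2l}$ gives $n_{kl}=\omega_k\omega_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-robust}]
In the four models of type \eqref{adj}, let $\pi$ be the probability of a tie, with $\pi=0$ if $K=1$. Put
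\[
\varphi(x)=\tfrac12\tanh(x/2),\qquad \mu(x)=\tfrac12(P_K-P_0)=(1-\pi)\varphi(x).
\]
For fixed $\tau$, the function $\mu$ is odd and strictly increasing, being the derivative of an even, strictly convex log-partition function. Let $s_e$ be half the number of wins minus half the number of losses of the first member of $e$, and let $d_e$ be the number of ties. The terms of the penalized log-likelihood belonging to $e$ have $x$-derivative
\begin{equation}\label{score}
s_e-(n_e+2\eps)\mu(x_e).
\end{equation}
In the Rao-Kupper model $P_1=(\theta^2-1)P_0P_2$, and the derivative is
\begin{equation}\label{rk}
s_e\{\sigma(\tau_2+x_e)+\sigma(\tau_2-x_e)\}-\tfrac12(n_e+d_e+2\eps)\{\sigma(\tau_2+x_e)-\sigma(\tau_2-x_e)\}.
\end{equation}

\emph{Sufficiency.} Let $S_i$ be half the wins minus half the losses of object $i$. On the replicates of the schedules in (a) and (b), the likelihood equations for any $\eps\ge0$ give
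\begin{equation}\label{monotone}
c\sum_k n_{ik}\,\psi(\hat\beta_i-\hat\beta_k)=S_i,\qquad i=1,\ldots,t,
\end{equation}
with $c>0$. Here $\psi=\mu$ in (a) and $\psi(x)=\mu(x+\hat\eta)+\mu(x-\hat\eta)$ in (b), so $\psi$ is odd and strictly increasing.

If $n_{ik}=\omega_i\omega_k$, then $S_i/\omega_i$ is the value at $\hat\beta_i$ of the strictly increasing function $b\mapsto c\sum_{k=1}^t\omega_k\psi(b-\hat\beta_k)$. The objects are therefore ranked by $S_i/\omega_i$. If $G$ is a star with centre $o$, then $c\,\psi(\hat\beta_i-\hat\beta_o)=S_i/n_{io}$ for $i\ne o$. The objects are ranked by these numbers, with $0$ assigned to $o$. Neither ranking involves $\eps$.

\emph{Necessity.} A \emph{table} is an array of positive real numbers $w_{e,y}$, $e\in E$, with $\sum_yw_{e,y}=n_e$. By Theorem \ref{thm-eps}(a), Lemma \ref{lem-cone} and the implicit function theorem, the estimate is a smooth function of $(w,\eps)$ for $\eps\ge0$. It is unchanged when $(w,\eps)$ is multiplied by $m$.

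Suppose that some table has a reversal between $0$ and some $\eps>0$. Then so does a nearby rational table, and clearing denominators gives a full outcome of a replicate. By continuity, $0$ may also be replaced by a small positive value. It therefore suffices to derive the stated form of $\n$, and a contradiction in the Rao-Kupper model, from the assumption
\begin{center}
(N)\quad no table has a reversal between $0$ and any $\eps>0$.
\end{center}

\emph{Step 1: numbers of games in the neutral models.} For positive numbers $b=(b_e)_{e\in E}$, let $L_b=\sum_{e=(k,l)}b_e(\one_k-\one_l)(\one_k-\one_l)^\top$. This Laplacian is invertible on $V$. Fix $d_e\in(0,n_e)$ in the tie models, and take the table with $s_e=\delta s^0_e$ for small $\delta$. At $\delta=0$, symmetry gives $\hat\beta=0$.

Both \eqref{score} and \eqref{rk} vanish identically in $\tau$ when $\delta=0$ and $x_e=0$. Differentiating the equations for $\beta$ at $\delta=0$ therefore gives
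\[
\hat\beta=\delta\,c_\eps L_{b+2\eps}^{-1}\,s+o(\delta),\qquad s=\sum_{e=(k,l)}s_e^0(\one_k-\one_l),
\]
with a scalar $c_\eps>0$. Here $b_e=n_e+d_e$ in the Rao-Kupper model and $b_e=n_e$ otherwise. The vector $s$ can be any element of $V$.

By (N), the vectors $L_b^{-1}(\one_i-\one_j)$ and $L_{b+2}^{-1}(\one_i-\one_j)$ are proportional for all $i\ne j$; otherwise some $s$ has inner products of opposite signs with them. So every $\one_i-\one_j$ is an eigenvector of $L_{b+2}L_b^{-1}$. Since $(\one_i-\one_j)+(\one_j-\one_k)=\one_i-\one_k$, the eigenvalues coincide. Hence $b+2$ is proportional to $b$, and $b$ is constant on $E$.

In the Rao-Kupper model we can choose the $d_e$ to make $b$ nonconstant, because $|E|\ge2$. This proves (c). In the other two neutral models, $n_e$ is constant on $E$.

\emph{Step 2: an identity in the four models of type \eqref{adj}.} Write $\alpha=\beta$ in the neutral models and $\alpha=(\beta,\eta)$ in the others. Let $x_e=\langle X_e,\alpha\rangle$, where $X_{(k,l)}$ is $\one_k-\one_l$ or $(\one_k-\one_l,1)$, respectively. By our standing conditions, $H=\sum_{e\in E}X_eX_e^\top$ is positive definite on the space of $\alpha$. The likelihood equations are
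\[
\sum_e(n_e+2\eps)(1-\pi_e)\varphi(x_e)X_e=\sum_es_eX_e,\qquad \sum_e(n_e+2\eps)\pi_e=\sum_ed_e .
\]
Fix a table and let $\eps\to\infty$. The second equation gives $(n_e+2\eps)(1-\pi_e)=2\eps+O(1)$. The inner product of the first with $\hat\alpha$ then gives $\varphi(\max_e|x_e|)=O(1/\eps)$. Since $\varphi'(0)=1/4$, it follows that
\begin{equation}\label{large}
\eps\hat\alpha\to2H^{-1}\sum_es_eX_e .
\end{equation}

Fix $i\ne j$, and let $(v,v_0)=H^{-1}(\one_i-\one_j,0)$. In the neutral models let $v=H^{-1}(\one_i-\one_j)$ and $v_0=0$. Put $r_e=v_k-v_l+v_0$ for $e=(k,l)\in E$. Positive definiteness shows that $v_i>v_j$ and that the $r_e$ are not all zero. We claim that
\begin{equation}\label{identity}
\sum_en_er_e\varphi(x_e)=0\qquad\text{whenever }\beta_i=\beta_j .
\end{equation}

If not, replace $\alpha$ by $-\alpha$ if necessary to make the sum positive. Move $\alpha$ slightly so that $\beta_i<\beta_j$ and the sum stays positive. In the tie models choose the tie parameter so small that $\sum_en_er_e\mu(x_e)>0$. The table $w_{e,y}=n_eP_y(x_e,\tau)$ has this parameter as its MLE, which ranks $j$ above $i$. It also has $s_e=n_e\mu(x_e)$. By \eqref{large},
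\[
\eps(\hat\beta_i-\hat\beta_j)\to2\sum_en_er_e\mu(x_e)>0,
\]
contrary to (N). This proves \eqref{identity}.

\emph{Step 3: the graph in the neutral models.} Identity \eqref{identity} is invariant under a common shift of $\beta$, so the coordinates other than $i,j$ can be varied freely. Its mixed derivative in $\beta_k,\beta_l$ gives $v_k=v_l$ for adjacent $k,l\notin\{i,j\}$. Its derivative in $\beta_k$ then gives
\[
n_{ik}(v_k-v_i)+n_{jk}(v_k-v_j)=0,\qquad k\notin\{i,j\}.
\]
For a path $i,k,l,j$, both $(n_{ik},n_{jk})$ and $(n_{il},n_{jl})$ are thus orthogonal to the nonzero vector $(v_k-v_i,v_k-v_j)$. Hence \eqref{four} holds. Lemma \ref{lem-path} and Step 1 prove (a).

\emph{Step 4: the venues.} In a home-field model, group together the fixtures that coincide when $i$ and $j$ are identified. A fixture involving neither $i$ nor $j$ is alone in its group. The other groups are the intersections of $E$ with
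\[
\{(i,j),(j,i)\},\qquad\{(k,i),(k,j)\},\qquad\{(i,k),(j,k)\}\qquad(k\ne i,j).
\]
For generic $\beta$ with $\beta_i=\beta_j$, different groups have different values of $x_e-\eta$. The functions $\eta\mapsto\varphi(\eta+c)$, for distinct real $c$, are linearly independent because their complex poles differ. So \eqref{identity} gives $\sum n_er_e=0$ over each group.

Call $(i,j)\in E$ \emph{one-way} if $(j,i)\notin E$, and suppose that such a fixture exists. Then $r_{(i,j)}=0$. After scaling $(v,v_0)$ and shifting $v$, we have $v_i=1$, $v_j=0$ and $v_0=-1$. If a third team $k$ hosts $i$ or $j$, the equation of that group gives $v_k\in[1,2]$. If $k$ visits $i$ or $j$, the corresponding equation gives $v_k\in[-1,0]$. Therefore:
\begin{quote}
$(*)$ If $(i,j)$ is one-way, no third team both hosts a member of $\{i,j\}$ and visits a member of $\{i,j\}$.
\end{quote}
A pair $k,l\notin\{i,j\}$ cannot meet at both venues either, since that would give $0=r_{(k,l)}+r_{(l,k)}=-2$. Hence every fixture is one-way.

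Some $r_e$ is nonzero, so some group has two members. Thus some $k$ hosts both $i$ and $j$, or visits both. In either case the three teams can be named $a,b,c$ so that $(a,b),(b,c),(a,c)\in E$. This contradicts $(*)$ for the one-way fixture $(a,c)$.

Every compared pair therefore meets at both venues. Then $H$ is block diagonal and $v_0=0$. For a compared pair $i,j$, the group $\{(i,j),(j,i)\}$ gives $n_{(i,j)}=n_{(j,i)}$. By doubling, (N) now holds in the corresponding neutral model with $n_{(i,j)}$ games between $i$ and $j$. Steps 1 and 3 complete the proof of (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-any}]
First take the Bradley-Terry model. On a tree the likelihood factorizes, so $\hat\beta_k-\hat\beta_l=\log\{(a_{kl}+\eps)/(a_{lk}+\eps)\}$ on each edge. An edge with result $(a+1):a$, where $a\ge1$, thus has the vector of increments
\[
g_a=\Bigl(\log\frac{a+1+\eps_r}{a+\eps_r}\Bigr)_{r=1}^q .
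\]
These vectors span $\R^q$. Indeed, if $c$ is orthogonal to all of them, the analytic function $\sum_rc_r\{\log(1+(1+\eps_r)x)-\log(1+\eps_rx)\}$ vanishes at every $x=1/a$, and hence near $0$. Its Taylor coefficients give $\sum_rc_r\{(1+\eps_r)^k-\eps_r^k\}=0$ for all $k\ge1$. The polynomials $(1+X)^k-X^k$ span all polynomials, so $c=0$.

The integer combinations of the $g_a$ therefore come within a fixed distance $D$, in the maximum norm, of every point of $\R^q$. Give each prescribed object a target in $\R^q$, so that the $r$th coordinates are ordered by $\succ_r$ with gaps larger than $2D$. Join each object to a new root by its own path, whose increments sum to within $D$ of the target. Edges with result $1:1$ may be used to make the paths nonempty. This tree has the required rankings.

For the two neutral tie models, join $N$ copies of the tree at the root. Add one object with one win, one loss and one tie against the root, and normalize the root's log-merit to $0$. The estimate is unique for every $\eps\ge0$ by Theorem \ref{thm-eps}(a), so all copies receive the same log-merits $\beta^{(N)}$.

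Let $\ell_0$ be the Bradley-Terry log-likelihood of one copy, perturbed by $\eps_r$. In both tie models the probability of a win is at most $\sigma(x)$. For fixed $x$ it is $\sigma(x)\{1-O(1/N)\}$ when $\theta=1/N$ in Davidson's model, or $\theta=1+1/N$ in the Rao-Kupper model. The probability of a tie is then of order $1/N$. Hence
\[
N\ell_0(\beta^{(N)})\ge\max\ell\ge N\max\ell_0-O(\log N).
\]
By Lemma \ref{lem-cone}, $\beta^{(N)}$ converges to the maximizer of $\ell_0$. For large $N$, the first copy has all $q$ required orderings. The two home-field models follow by doubling.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{thm-bayes}]
In (a), the likelihood equations give \eqref{monotone} with $c=m+2\eps$ and $\psi=\mu$. The argument following \eqref{monotone} applies.

For (b) and (c), let $\xi=\beta$, or $\xi=(\beta,\tau_2)$ in the tie models. The estimate maximizes $\ell-\eps R$, where $\ell$ is the unpenalized log-likelihood and
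\[
R=-\sum_{a\ne c}a^0_{ac}\log P(a\text{ beats }c)\quad\text{in (b)},\qquad
R=t\log\sum_ae^{\beta_a}-\sum_a\beta_a\quad\text{in (c)}.
\]
The second expression results from maximizing the posterior density of the merits over their common scale. In both cases $R$ is convex and real analytic.

By Lemma \ref{lem-path}, $G$ has a path $i,k,l,j$ violating \eqref{four}. Let $I(\xi)$ be the Fisher information of the schedule $\n$, which is positive definite. With $a,c$ adjacent in $G$, define
\[
v=I^{-1}\nabla(\beta_i-\beta_j),\qquad \kappa=\langle v,\nabla R\rangle,\qquad
J_{ac}=\Bigl\langle v,\nabla\log\frac{P(a\text{ beats }c)}{P(c\text{ beats }a)}\Bigr\rangle,
\]
and put $D=J_{ik}+J_{kl}+J_{lj}$. We first find a point $\xi^*$ at which
\begin{equation}\label{point}
\beta_i=\beta_j,\qquad \kappa D\ne0,\qquad J_{lj}/D\text{ is irrational}.
\end{equation}
The functions $\kappa$, $J_{ac}$ and $D$ are real analytic on the connected set $\{\beta_i=\beta_j\}$. It suffices to show that $\kappa D$ is not identically zero there and that $J_{lj}/D$ is not constant. The ratio is then nonconstant on any ball where $\kappa D\ne0$, and so takes an irrational value in that ball.

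\emph{Step 1: the Bradley-Terry model.} Here $I$ is the Laplacian with edge weights $C_{ac}=n_{ac}\sigma'(\beta_a-\beta_c)$. Also $J_{ac}=v_a-v_c$ and $D=v_i-v_j>0$. The vector $U_a=(v_a-v_j)/D$ satisfies
\begin{equation}\label{harmonic}
U_i=1,\qquad U_j=0,\qquad \sum_cC_{ac}(U_a-U_c)=0\quad(a\ne i,j).
\end{equation}
By the maximum principle, $0\le U_a\le1$. We have $J_{lj}/D=U_l$. Regarding $R$ as a shift-invariant function on $\R^t$, we also have $\kappa/D=\sum_aU_a\partial_aR$.

Let $Q$ be the component of $G-\{i,j\}$ containing $k$ and $l$. Up to a common shift, set $\beta_a=M+b_a$ for $a\in Q$ and $\beta_a=0$ otherwise. Fix $b\in\R^Q$ and let $M\to\infty$. The weights within $Q$ stay fixed, while $C_{ac}\sim n_{ac}e^{-M-b_a}$ on edges with $a\in Q$ and $c\in\{i,j\}$. By \eqref{harmonic}, every limit point of $U$ is constant on $Q$. Summing \eqref{harmonic} over $Q$ and multiplying by $e^M$ identifies the constant as
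\[
U^*(b)=\frac{\sum_{a\in Q}n_{ia}e^{-b_a}}{\sum_{a\in Q}(n_{ia}+n_{ja})e^{-b_a}} .
\]
This is not constant in $b$, because the failure of \eqref{four} makes $(n_{ia})_{a\in Q}$ and $(n_{ja})_{a\in Q}$ linearly independent. Hence $J_{lj}/D$ is not constant.

Outside $Q$, the values $U_a$ do not depend on $M$ or $b$. For $a\notin Q$, the derivative $\partial_aR$ has a limit $\rho_a$ that does not depend on $b$, namely
\[
\rho_a=-\sum_{c\in Q}a^0_{ac}+\frac12\sum_{c\notin Q}(a^0_{ca}-a^0_{ac})\quad\text{in (b)},\qquad \rho_a=-1\quad\text{in (c)}.
\]
In both cases $\rho=-\sum_{a\notin Q}\rho_a$ is positive; in (b) this uses Condition A for $A^0$. Since $\nabla R$ is bounded and its coordinates sum to zero,
\[
\kappa/D\to\rho\,U^*(b)+\sum_{a\notin Q}U_a\rho_a .
\]
The limit depends on $b$, so $\kappa$ is not identically zero. This gives \eqref{point}.

\emph{Step 2: the tie models.} The quantities $\kappa$ and $J_{ac}$ are unchanged by reparametrization. Use $\nu=\theta$ in Davidson's model and $\nu=\theta-1$ in the Rao-Kupper model. The probabilities of a win and of a loss are smooth and positive up to $\nu=0$, where they are those of the Bradley-Terry model. The probability of a tie is $\nu$ times a smooth positive function.

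Fix $\beta$ and let $\nu\to0$. Then $I_{\beta\beta}$ tends to the Bradley-Terry information, $I_{\beta\nu}=O(1)$, and $I_{\nu\nu}\to\infty$. By block inversion, the $\beta$-part of $v$ tends to its Bradley-Terry value and the $\nu$-part tends to zero. Thus $\kappa$ and the $J_{ac}$ tend to their Bradley-Terry values. By Step 1, $\kappa D$ is not identically zero and $J_{lj}/D$ is not constant. This gives \eqref{point} in these models too.

\emph{Step 3: integer outcomes.} Evaluate $I$, $v$, $\kappa$, $J_{ac}$ and $\nabla R$ at $\xi^*$. For each $m$, round the expected counts to obtain an outcome of $m\n$ with counts $mn_eP_y+O(1)$. The expected score is zero, so $S=\nabla\ell(\xi^*)$ is bounded in $m$.

Turning one loss of $a$ against $c$ into a win changes $\langle v,S\rangle$ by $J_{ac}$, and the opposite operation changes it by $-J_{ac}$. The group generated by these numbers contains $\mathbb ZD+\mathbb ZJ_{lj}$, which is dense in $\R$ by \eqref{point}. A finite subset of the group approximates a given bounded interval to any prescribed accuracy. Hence, by a number of such operations that is bounded in $m$, we can arrange that
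\begin{equation}\label{tuned}
\bigl|\langle v,S\rangle-\tfrac12(\eps+\eps')\kappa\bigr|<\tfrac14(\eps'-\eps)|\kappa| .
\end{equation}
The counts are still $mn_eP_y+O(1)$. For large $m$ they are all positive, so they form a full outcome.

For $\delta\in\{\eps,\eps'\}$, Taylor expansion gives
\[
m\bigl\{(\ell-\delta R)(\xi^*+\Delta/m)-(\ell-\delta R)(\xi^*)\bigr\}
=\langle S-\delta\nabla R,\Delta\rangle-\tfrac12\Delta^\top I\Delta+o(1),
\]
uniformly for bounded $\Delta$. The left side is concave in $\Delta$, $I$ is positive definite and $S$ is bounded. Its maximizer is therefore $I^{-1}(S-\delta\nabla R)+o(1)$. Since $\beta_i^*=\beta_j^*$, the estimate with penalty $\delta R$ satisfies
\[
m(\hat\beta_i-\hat\beta_j)=\langle v,S\rangle-\delta\kappa+o(1).
\]
By \eqref{tuned}, this has opposite signs for $\delta=\eps$ and $\delta=\eps'$ once $m$ is large.
\end{proof}

\section*{References}
\begingroup
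\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agresti, A. (1990). \emph{Categorical Data Analysis}. Wiley, New York.

Agresti, A. (1992). Analysis of ordinal paired comparison data. \emph{Applied Statistics} 41, 287--297.

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1--10.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39, 324--345.

Caron, F. and Doucet, A. (2012). Efficient Bayesian inference for generalized Bradley-Terry models. \emph{J. Comput. Graph. Statist.} 21, 174--196.

Conner, G. R. and Grant, C. P. (2000). An extension of Zermelo's model for ranking by paired comparisons. \emph{European J. Appl. Math.} 11, 225--247.

David, H. A. (1988). \emph{The Method of Paired Comparisons}, 2nd ed. Griffin, London.

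Davidson, R. R. (1970). On extending the Bradley-Terry model to accommodate ties in paired comparison experiments. \emph{J. Amer. Statist. Assoc.} 65, 317--328.

Davidson, R. R. and Solomon, D. L. (1973). A Bayesian approach to paired comparison experimentation. \emph{Biometrika} 60, 477--487.

Dong, P., Han, R., Jiang, B. and Xu, Y. (2024). Statistical ranking with dynamic covariates. arXiv:2406.16507.

Ford, L. R., Jr. (1957). Solution of a ranking problem from binary comparisons. \emph{Amer. Math. Monthly} 64, 28--33.

Glickman, M. E. (2026). Regularization in paired comparison models via pseudo-games and phantom players. arXiv:2606.03805.

Gyarmati, L., Mih\'alyk\'o, C., Orb\'an-Mih\'alyk\'o, \'E. and Mih\'alyk\'o, A. (2025). Evaluability of paired comparison data in stochastic paired comparison models: necessary and sufficient condition. Preprint.

Hunter, D. R. (2004). MM algorithms for generalized Bradley-Terry models. \emph{Ann. Statist.} 32, 384--406.

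Orb\'an-Mih\'alyk\'o, \'E., Mih\'alyk\'o, C. and Koltay, L. (2019). Incomplete paired comparisons in case of multiple choice and general log-concave probability density functions. \emph{Cent. Eur. J. Oper. Res.} 27, 515--532.

Pratt, J. W. (1981). Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.} 76, 103--106.

Rao, P. V. and Kupper, L. L. (1967). Ties in paired-comparison experiments: a generalization of the Bradley-Terry model. \emph{J. Amer. Statist. Assoc.} 62, 194--204.

Silvapulle, M. J. (1981). On the existence of maximum likelihood estimators for the binomial response models. \emph{J. Roy. Statist. Soc. B} 43, 310--313.

Szczecinski, L. (2026). Ranking by points and ordinal models. arXiv:2608.23859.

Yan, T. (2016). Ranking in the generalized Bradley-Terry models when the strong connection condition fails. \emph{Comm. Statist. Theory Methods} 45, 340--353. arXiv:1411.1168.

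Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 29, 436--460.

\endgroup

\end{document}
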